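# Ridge Regression on Median Labels: A Short Proof from Signs and Magnitudes

Claude

*Autonomous unpublished manuscript*

## Abstract

The median of several sampled output lengths is a robust training label for predicting how long a language model's response will be. Wang et al. (2026) support this choice with an error bound for ridge regression under symmetric heavy-tailed noise. Their proof uses a matrix recursion, four auxiliary lemmas, and concentration results from the bandit literature. We give a short proof that treats the signs and the magnitudes of the label errors separately, applying the scalar Hoeffding inequality once to each. It establishes the full theorem for every regularization level, with a smaller radius and a smaller failure probability. An optional refinement makes the failure probability independent of the number of prompts.

## 1 Introduction

Serving systems for large language models (LLMs) rely on *output-length prediction* to reserve memory and order requests. Decoding is random, however, and a single prompt occasionally produces a very long response (Wang et al., 2026; Zheng et al., 2026). The ProD-M method of Wang et al. (2026) therefore labels each training prompt with the median of $r$ sampled lengths.

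The main theorem of that paper analyzes these labels in a linear model whose noise is symmetric and has a bounded $(1+\epsilon)$-th moment. For $N$ training prompts, it bounds the error of ridge regression at all test prompts simultaneously, with failure probability $\delta+4Ne^{-r/8}$. The proof follows the bandit analysis of Xue et al. (2023). It inserts the prompts one at a time and controls the resulting linear and quadratic sums of heavy-tailed terms.

In this work, we show that two scalar estimates suffice. *(i)* **Signs:** given their magnitudes, the label errors have independent fair signs, so the squared noise term is controlled by a weighted sum of squared magnitudes. *(ii)* **Magnitudes:** a median is large only when half of its samples are large, which is exponentially unlikely. The proof uses no recursion, martingale, truncated variable, or vector concentration theorem. Both estimates are classical, and our contribution is the direct derivation of the theorem from them.

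**Organization.** Section 2 presents the idea and the results. Section 3 compares the available proofs, Section 4 discusses earlier work, and Section 5 concludes. Appendix A contains the complete proofs.

## 2 Proposed Approach

We begin with the two facts behind the proof and then fix the model. After that we state the error bound and its refinement.

### 2.1 Key Observations

**Label errors have fair signs.** Negating every sample negates the median. The median of independent symmetric variables is therefore symmetric. Once the magnitudes of the label errors are fixed, each coordinate of the noise term in ridge regression is a sum of fixed numbers with independent random signs. Hoeffding's inequality applies to this sum however heavy the tails are.

**Label errors are rarely large.** The moment assumption gives a level $C$ that a single noise magnitude exceeds with probability at most $1/4$. The median's magnitude exceeds $C$ only if at least half of the $r$ magnitudes do. The theorem already allows for this event through its term $4Ne^{-r/8}$, so the one level $C$ serves for all prompts.

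### 2.2 Formulation: Linear Model with Median Labels

We use the model of Wang et al. (2026). The training prompts $x_1,\dots,x_N\in\mathcal X$ are given; if they are random, we condition on them. Their features $\phi_i\triangleq\phi(x_i)\in\mathbb R^d$ satisfy $\|\phi_i\|_2\le1$. Each prompt is decoded $r$ times, which gives the lengths
$$
L_{i,j}=\phi_i^\top\theta_*+\eta_{i,j},\qquad j=1,\dots,r,\qquad \|\theta_*\|_2\le S .
$$

**Assumption 1.** Given the prompts, the variables $\eta_{i,j}$ are independent and symmetric about zero. There are $\epsilon\in(0,1]$ and $v>0$ with $\mathbb E|\eta_{i,j}|^{1+\epsilon}\le v$ for all $i,j$.

The label of prompt $i$ is $\bar L_i\triangleq\operatorname{median}(L_{i,1},\dots,L_{i,r})$. For even $r$, the median is the midpoint of the two middle values. This usual convention preserves symmetry, which the original proof also requires. For $\lambda>0$, set
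$$
\hat\theta_N\triangleq\arg\min_\theta\Big\{\lambda\|\theta\|_2^2+\sum_{i=1}^N(\phi_i^\top\theta-\bar L_i)^2\Big\},
\qquad
V_N\triangleq\lambda I_d+\sum_{i=1}^N\phi_i\phi_i^\top .
$$
We write $\|z\|_A^2=z^\top Az$. The *effective dimension* is $d_\lambda\triangleq\sum_{i=1}^N\|\phi_i\|_{V_N^{-1}}^2$, which is at most $d$.

### 2.3 Estimation by Signs and Magnitudes

For $\delta\in(0,1)$, the constants in the original theorem are
$$
C\triangleq(4v)^{\frac1{1+\epsilon}},\qquad \rho_\delta\triangleq2C\ln\frac{8N}{\delta}+4C^{-\epsilon}v,
$$
$$
\beta_N\triangleq\sqrt{\rho_\delta^2N^{\frac{1-\epsilon}{1+\epsilon}}+2C\rho_\delta\,d\,N^{\frac{1-\epsilon}{1+\epsilon}}\ln\Big(1+\frac N{\lambda d}\Big)}+\sqrt\lambda S .
$$
We also put $\ell\triangleq\ln(2\min\{N,d\}/\delta)$.

**Theorem 1 (Estimation error bound).** *Suppose Assumption 1 holds, and let $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta-Ne^{-r/8}$, every $x\in\mathcal X$ satisfies*
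$$
\big|\phi(x)^\top\theta_*-\phi(x)^\top\hat\theta_N\big|
\le\Big(C\sqrt{2\ell d_\lambda}+\sqrt\lambda S\Big)\|\phi(x)\|_{V_N^{-1}}
\le\beta_N\|\phi(x)\|_{V_N^{-1}} .
$$
*The probability is at least $1-2\delta$ whenever $r\ge8\ln(N/\delta)$.*

This contains Theorem 1 of Wang et al. (2026), which asserts the outer inequality with probability $1-\delta-4Ne^{-r/8}$, and with probability $1-2\delta$ when $r\ge8\ln(4N/\delta)$. It is stronger in two ways. First, the sampling term in the failure probability is four times smaller. Second, the inner radius is at most $C\sqrt{2d\ln(2d/\delta)}+\sqrt\lambda S$ for all $N$, whereas $\beta_N$ grows polynomially in $N$ when $\epsilon<1$. Appendix A gives the proof.

### 2.4 Refinement by Averaging

The sign estimate involves only a weighted average of the squared label errors. Bounding that average directly avoids the union bound over prompts. This refinement is not needed for Theorem 1.

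**Theorem 2 (Failure probability independent of $N$).** *In the setting of Theorem 1, let $r\ge8$ and $b\ge1$. With probability at least $1-\delta-4b^{-r/4}$, every $x\in\mathcal X$ satisfies*
$$
\big|\phi(x)^\top\theta_*-\phi(x)^\top\hat\theta_N\big|
\le\Big(C\sqrt{2b\,\ell d_\lambda}+\sqrt\lambda S\Big)\|\phi(x)\|_{V_N^{-1}} .
$$
*For $b=2$, the radius is at most $\beta_N$ and the failure probability is at most $\delta+4e^{-r/8}$.*

The difference matters at the budget $r=16$ used in the experiments of Wang et al. (2026). There the term $4Ne^{-r/8}$ exceeds one for every $N\ge2$. Theorem 2 gives failure probability at most $\delta+1/4$ with $b=2$, and at most $\delta+1/64$ with $b=4$, for any $N$.

## 3 Comparison of Proofs

**The original proof.** Wang et al. (2026) expand the squared noise term with the Sherman–Morrison formula. They bound its linear and quadratic parts by two concentration lemmas, which rest on Lemmas 9–12 of Xue et al. (2023) and on a moment bound for the median. Hölder's inequality and an elliptical potential lemma finish the argument. Our proof keeps the ridge decomposition and the count of large samples. It replaces the rest with one application of Hoeffding's inequality and a one-line trace estimate.

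This also avoids two steps that need repair. Their Lemma 1 is stated for fixed coefficients but is applied to coefficients that depend on the noise. Their Lemma 4 needs a lower bound on $\lambda$: for $N=d=1$, $\phi_1=1$ and $\lambda=0.1$, it would give $10\le2\ln11$. Theorem 1 shows that their conclusion nevertheless holds for all $\lambda>0$.

**Reduction to sub-Gaussian noise.** The shortest alternative we know combines published results. One truncates the medians as in Zhong et al. (2021), and then invokes the self-normalized bound of Abbasi-Yadkori et al. (2011) or the quadratic-form inequality of Hsu et al. (2012). This route already removes the polynomial factor in $\beta_N$, and its radius adds the dimension and confidence terms where ours multiplies them.

Its main step, however, lies inside the cited vector inequality. Both inequalities are proved by integrating an exponential moment bound against an auxiliary Gaussian vector and evaluating the resulting integrals. The recent derivation of self-normalized bounds by Chen et al. (2026) uses an online regret bound and a supermartingale instead. Hoeffding's inequality is already needed on this route to control the medians. Our proof shows that it is the only concentration inequality the theorem needs.

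## 4 Related Work and More Discussions

**Medians under symmetric noise.** The closest earlier argument is that of Zhong et al. (2021). They show that sample medians are bounded with high probability and apply Hoeffding's inequality to an average of truncated medians. Our magnitude step is their median lemma, and the same counting appears within the lemmas of Wang et al. (2026). Xue et al. (2023) use median rewards in generalized linear bandits, and the form of $\beta_N$ comes from their analysis. Theorem 2 uses the known fact that a median of a few samples has much lighter tails than one sample. Puchkin et al. (2023) and Kornilov et al. (2024) exploit this fact in stochastic optimization.

**Conditioning on magnitudes.** Reducing a sum of symmetric variables to a sum of random signs is a classical device in the study of Student's statistic (Efron, 1969). Bertail et al. (2008) give multivariate bounds of this kind, and our sign step is a weighted form of the same standard argument. Shao et al. (2018) analyze a truncated ridge estimator coordinate by coordinate after multiplying by $V_N^{-1/2}$, as we do for the ordinary one. Sign symmetry also underlies the data-driven ridge confidence ellipsoids of Szentpéteri and Csáji (2026).

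**More discussion.** The theorem of Wang et al. (2026) concerns a given training set, and our proof uses this by treating $V_N$ as fixed. In a bandit problem, where prompts would be chosen in response to earlier labels, a martingale bound such as that of Abbasi-Yadkori et al. (2011) remains the appropriate tool. Like the original theorem, our results describe the linear model and not the neural predictors trained in practice.

## 5 Conclusion

We have proved the error bound for ridge regression on median labels by applying Hoeffding's inequality to the signs and then to the magnitudes of the label errors. The proof covers every $\lambda>0$ and improves both the radius and the confidence level. Because the two estimates are separate, changing only the second gives a guarantee that is informative at a constant sampling budget. A natural next question is skewed noise, for which the bias of the sample median must also be controlled.

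## A Theoretical Analysis

This appendix proves both theorems. The only cited result is Hoeffding's inequality, stated as Lemma 1 in Appendix A.1.

***Proof of Theorem 1.*** Put
$$
\bar\eta_i\triangleq\operatorname{median}(\eta_{i,1},\dots,\eta_{i,r})=\bar L_i-\phi_i^\top\theta_*,
\qquad w_i\triangleq V_N^{-1/2}\phi_i,
\qquad Z\triangleq\sum_{i=1}^N\bar\eta_iw_i .
$$
The normal equations $V_N\hat\theta_N=\sum_i\bar L_i\phi_i$ give $V_N^{1/2}(\hat\theta_N-\theta_*)=Z-\lambda V_N^{-1/2}\theta_*$. By Cauchy–Schwarz and $V_N\succeq\lambda I_d$, every $x$ satisfies
$$
\big|\phi(x)^\top(\theta_*-\hat\theta_N)\big|\le\big(\|Z\|_2+\sqrt\lambda S\big)\,\|\phi(x)\|_{V_N^{-1}} . \tag{A.1}
$$

*Signs.* The median is an odd function of the samples, so the $\bar\eta_i$ are independent and symmetric. Given all the magnitudes $|\bar\eta_i|$, the signs of the nonzero $\bar\eta_i$ are thus independent and uniform. Fix an orthonormal basis $(u_k)$ of the span of $w_1,\dots,w_N$. It has at most $\min\{N,d\}$ elements. Apply Lemma 1(b) conditionally on the magnitudes and take a union bound over $k$. With probability at least $1-2\min\{N,d\}e^{-\ell}=1-\delta$,
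$$
(u_k^\top Z)^2\le2\ell\sum_{i=1}^N\bar\eta_i^2\,(u_k^\top w_i)^2\qquad\text{for all }k .
$$
Summing over $k$ gives
$$
\|Z\|_2^2\le2\ell\sum_{i=1}^N\bar\eta_i^2\,\|w_i\|_2^2 . \tag{A.2}
$$

*Magnitudes.* Markov's inequality gives $\mathbb P(|\eta_{i,j}|>C)\le v/C^{1+\epsilon}=1/4$. If $|\bar\eta_i|>C$, then $|\eta_{i,j}|>C$ for at least $r/2$ indices $j$. By Lemma 1(a), this has probability at most $e^{-r/8}$. Hence, with probability at least $1-\delta-Ne^{-r/8}$, both (A.2) and $\max_i|\bar\eta_i|\le C$ hold. Since $\sum_i\|w_i\|_2^2=d_\lambda$, we then have
$$
\|Z\|_2^2\le2C^2\ell d_\lambda .
$$
Together with (A.1), this is the first inequality of the theorem.

*Comparison with $\beta_N$.* The eigenvalues $\mu_1,\dots,\mu_d$ of $V_N$ sum to at most $\lambda d+N$. By $1-1/t\le\ln t$ and the concavity of the logarithm,
$$
d_\lambda=\operatorname{tr}\big(I_d-\lambda V_N^{-1}\big)=\sum_{k=1}^d\Big(1-\frac\lambda{\mu_k}\Big)\le\sum_{k=1}^d\ln\frac{\mu_k}\lambda\le d\ln\Big(1+\frac N{\lambda d}\Big).
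$$
Since $2C\ell\le\rho_\delta$ and $N^{\frac{1-\epsilon}{1+\epsilon}}\ge1$, it follows that
$$
2C^2\ell d_\lambda\le C\rho_\delta\,d\ln\Big(1+\frac N{\lambda d}\Big)\le\tfrac12\big(\beta_N-\sqrt\lambda S\big)^2 . \tag{A.3}
$$
This gives the second inequality. Finally, $r\ge8\ln(N/\delta)$ implies $Ne^{-r/8}\le\delta$. $\square$

***Proof of Theorem 2.*** If $d_\lambda=0$, then $Z=0$ and (A.1) suffices. Otherwise, apply Lemma 2 with $p_i=\|w_i\|_2^2/d_\lambda$. With probability at least $1-4b^{-r/4}$, the sum in (A.2) is at most $bC^2d_\lambda$. Combining this with (A.1) and (A.2) by a union bound proves the inequality. The claims for $b=2$ follow from (A.3) and $2^{-r/4}\le e^{-r/8}$. $\square$

### A.1 Useful Lemmas

**Lemma 1 (Hoeffding, 1963, Theorem 2).** *If $X_1,\dots,X_n$ are independent with $X_i\in[a_i,b_i]$, then for $t>0$,*
$$
\mathbb P\Big(\sum_i(X_i-\mathbb EX_i)\ge t\Big)\le\exp\Big(-\frac{2t^2}{\sum_i(b_i-a_i)^2}\Big).
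$$
*We use two special cases.*

*(a) Among $r$ independent events, each of probability at most $1/4$, at least $r/2$ occur with probability at most $e^{-r/8}$.*

*(b) For independent uniform signs $\sigma_i$, real numbers $c_i$, and $\ell>0$, we have $\mathbb P\big((\sum_i\sigma_ic_i)^2>2\ell\sum_ic_i^2\big)\le2e^{-\ell}$.*

Case (a) takes indicators and $t=r/4$. Case (b) takes $t^2=2\ell\sum_ic_i^2$ in both tails, and is trivial if all $c_i$ vanish. The next lemma is used only for Theorem 2.

**Lemma 2 (Weighted average of squared medians).** *Suppose Assumption 1 holds and $r\ge8$. For fixed weights $p_i\ge0$ summing to one, and any $b\ge1$,*
$$
\mathbb P\Big(\sum_{i=1}^Np_i\bar\eta_i^2>bC^2\Big)\le4b^{-r/4}.
$$

*Proof.* Let $q\triangleq r/4\ge2$, $Y_i\triangleq\bar\eta_i^2/C^2$ and $Y\triangleq\sum_ip_iY_i$. For $s\ge1$, Markov's inequality gives
$$
\mathbb P(\eta_{i,j}^2>sC^2)\le\tfrac14s^{-(1+\epsilon)/2}\le\tfrac14s^{-1/2}.
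$$
If $Y_i>s$, then $\eta_{i,j}^2>sC^2$ for all $j$ in some set of size $\lceil r/2\rceil$. There are at most $2^r$ such sets, so
$$
\mathbb P(Y_i>s)\le2^r\big(\tfrac14s^{-1/2}\big)^{r/2}=s^{-q}.
$$
This bound also holds trivially for $0<s<1$. Set $a\triangleq b(1-1/q)$, so that $(q-1)(b-a)=a$. By convexity,
$$
\mathbb E(Y-a)_+\le\sum_ip_i\,\mathbb E(Y_i-a)_+\le\int_a^\infty s^{-q}\,\mathrm ds=\frac{a^{1-q}}{q-1}.
$$
Markov's inequality now yields
$$
\mathbb P(Y>b)\le\frac{a^{1-q}}{(q-1)(b-a)}=\Big(1-\frac1q\Big)^{-q}b^{-q}\le4b^{-q},
$$
because $(1-1/q)^q\ge1/4$ for $q\ge2$. $\square$
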